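# Reflexive Smooth Spaces in Which Hypomonotone V-Proximal Subdifferentials Characterise V-Primal Lower Nice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounkhel and Bachar [Mathematics 2020, 8, 2066] characterised $V$-primal lower nice functions by the $J$-hypomonotonicity of a truncated subdifferential. They assumed the space to be $q$-uniformly convex, $p$-uniformly smooth and $V$-proximal trustworthy. We show that, in a reflexive smooth Banach space, the characterisation holds for the analytic $V$-proximal subdifferential if and only if the norm is Fréchet smooth, strictly convex, and has a weak form of the Kadec–Klee property. For the geometric $V$-proximal subdifferential, the same conditions are sufficient, and they are necessary among strictly convex spaces. In particular, the trustworthiness assumption is superfluous, and every reflexive space has an equivalent norm for which the characterisation holds. Under the same conditions, the $V$-proximal, Fréchet and Clarke subdifferentials of a $V$-primal lower nice function coincide locally, and its epigraph is generalised $V$-prox-regular.

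**Keywords:** $V$-proximal subdifferential; primal lower nice function; $J$-hypomonotonicity; Kadec–Klee property; generalised prox-regularity

---

## 1. Introduction and Preliminaries

Throughout, $X$ is a real reflexive Banach space with a smooth (Gâteaux differentiable) norm. Functions take values in $\mathbb R\cup\{+\infty\}$, $B(x,r)$ and $B[x,r]$ are the open and closed balls, and $\psi_S$ is the indicator function of $S$. The duality mapping $J$ is the derivative of $\varphi:=\frac12\|\cdot\|^2$. It is norm-to-weak continuous, and it is norm-to-norm continuous exactly when $X$ is *Fréchet smooth*, that is, when $\varphi$ is Fréchet differentiable. With $V(x^*,y):=\|x^*\|^2-2\langle x^*;y\rangle+\|y\|^2$, we put
$$
D(y,x):=\tfrac12V(Jx,y)=\varphi(y)-\varphi(x)-\langle Jx;y-x\rangle\ \ge 0 .
$$
Direct computation gives
$$
D(y,x)+D(x,y)=\langle Jy-Jx;y-x\rangle,\tag{1}
$$
$$
D(z,x)=D(z,y)+D(y,x)+\langle Jy-Jx;z-y\rangle.\tag{2}
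$$

**Definition 1** ([1,2]). *Let $f$ be lower semicontinuous (l.s.c.) and $x\in\operatorname{dom}f$. The (analytic) $V$-proximal subdifferential $\partial^\pi f(x)$ consists of all $x^*\in X^*$ such that, for some $\sigma>0$,*
$$
f(y)\ge f(x)+\langle x^*;y-x\rangle-\sigma D(y,x)\quad\text{for all } y\text{ near }x.
$$
*For a closed set $S$, put $N^\pi(S;x):=\partial^\pi\psi_S(x)$. The geometric $V$-proximal subdifferential is*
$$
\partial_G^\pi f(x):=\{x^*:(x^*,-1)\in N^\pi(\operatorname{epi}f;(x,f(x)))\},
$$
*where $X\times\mathbb R$ has the norm $(\|x\|^2+\alpha^2)^{1/2}$.*

We write $\partial^F$ and $N^F$ for the Fréchet subdifferential and normal cone. All subdifferentials are empty outside $\operatorname{dom}f$. One always has $\partial^\pi f\subset\partial^\pi_Gf$ [2]. If $X$ is Fréchet smooth, then $D(y,x)=o(\|y-x\|)$, so that
$$
N^\pi\subset N^F,\qquad \partial^\pi f\subset\partial_G^\pi f\subset\partial^Ff.\tag{3}
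$$

**Definition 2** ([1]). *An l.s.c. function $f$ is $V$-primal lower nice ($V$-p.l.n.) at $\bar x\in\operatorname{dom}f$ if there are $\lambda,c,T>0$ such that*
$$
f(y)\ge f(x)+\langle x^*;y-x\rangle-tD(y,x)\tag{4}
$$
*whenever $t\ge T$, $x,y\in B(\bar x,\lambda)$, $x^*\in\partial_G^\pi f(x)$ and $\|x^*\|\le ct$.*

In [1], $V(J\bar x,x)$ is also required to be small. This gives the same class, because $V(J\bar x,\cdot)$ is continuous and vanishes at $\bar x$.

**Definition 3.** *Let $\partial$ be one of $\partial^\pi,\partial^\pi_G,\partial^F$. We say that $\partial f$ satisfies $H(c,T)$ on an open set $U$ if*
$$
\langle x_1^*-x_2^*;x_1-x_2\rangle\ge-t\langle Jx_1-Jx_2;x_1-x_2\rangle\tag{5}
$$
*whenever $t\ge T$, $x_i\in U$, $x_i^*\in\partial f(x_i)$ and $\|x_i^*\|\le ct$ for $i=1,2$. If this holds for some $c,T>0$ on a neighbourhood of $\bar x$, we say that $\partial f$ has $J$-hypomonotone truncations at $\bar x$.*

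Primal lower nice functions and their hypomonotonicity characterisation go back to Poliquin [3] in finite dimensions and to Levy, Poliquin and Thibault [4] in Hilbert spaces. Banach space versions in which the remainder is a power of $\|y-x\|$ are due to Ivanov and Zlateva [5] and to Kecis and Thibault [6]. Bernard, Thibault and Zlateva [7] studied a related class, defined through $J$, in uniformly convex and uniformly smooth spaces. Global results for Bregman distances in $\mathbb R^n$ can be found in [8].

The closest result to ours is Theorem 4 of Bounkhel and Bachar [1]. It states that $f$ is $V$-p.l.n. at $\bar x$ if and only if $\partial_G^\pi f$ has $J$-hypomonotone truncations at $\bar x$, provided that $X$ is $q$-uniformly convex, $p$-uniformly smooth and $V$-proximal trustworthy. The last condition means that $\partial^\pi$ satisfies the fuzzy sum rule for the sum of an l.s.c. function and a locally Lipschitz function.

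Our main result, Theorem 3, replaces these assumptions by three conditions: $X$ is Fréchet smooth, strictly convex, and *densely Kadec–Klee* (Definition 4). Under them, it is enough to test (5) on the smaller subdifferential $\partial^\pi f$, and for this test the three conditions are also necessary. For the test on $\partial^\pi_Gf$, we prove that the first and the third are necessary. We do not determine which spaces that are not strictly convex admit this second test.

We use three standard results.

* **Stegall's variational principle** (see [9]). If $g$ is proper, l.s.c., bounded below and has bounded domain in a reflexive space, then $g-p$ attains its minimum for a dense set of $p\in X^*$.
* **The Brøndsted–Rockafellar theorem** (see [9]). If $G$ is proper, convex and l.s.c., and $(G-p)(z)\le\inf(G-p)+\epsilon^2$, then there are $z'\in B[z,\epsilon]$ and $q\in\partial G(z')$ with $\|q-p\|\le\epsilon$.
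* **The Troyanski–Asplund renorming** (see [10]). Every reflexive space has an equivalent norm that is Fréchet smooth and locally uniformly convex. Such a norm is strictly convex and Kadec–Klee.

## 2. Densely Kadec–Klee Spaces

Recall that $X$ is *Kadec–Klee* if $y_k\rightharpoonup a$ and $\|y_k\|\to\|a\|$ imply $y_k\to a$. We need a localised version of this property.

**Definition 4.** *Let $C\subset X$ be closed. A point $a\in C$ is a local Kadec–Klee point of $C$, with radius $r>0$, if*
$$
y_k\in C\cap B[a,r],\quad y_k\rightharpoonup a,\quad\|y_k\|\to\|a\|\quad\Longrightarrow\quad y_k\to a.
$$
*The space $X$ is densely Kadec–Klee if, for every closed set $C$, the local Kadec–Klee points of $C$ are dense in $C$.*

**Lemma 1.** *Let $X$ be strictly convex, and let $a$ be a local Kadec–Klee point of $C$ with radius $r$. Then, for each $\epsilon>0$,*
$$
\inf\{D(y,a):y\in C,\ \epsilon\le\|y-a\|\le r\}>0\qquad(\inf\varnothing=+\infty).
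$$

**Proof.** Let $y_k\in C\cap B[a,r]$ and $D(y_k,a)\to0$. Since $D(y,a)\ge\frac12(\|y\|-\|a\|)^2$, we have $\|y_k\|\to\|a\|$. The function $D(\cdot,a)$ is weakly l.s.c., and by strict convexity it vanishes only at $a$. So every weakly convergent subsequence of $(y_k)$ has limit $a$. Hence $y_k\rightharpoonup a$, and therefore $y_k\to a$. $\square$

The next proposition shows where the notion comes from.

**Proposition 1.** *If $\operatorname{dom}\partial_G^\pi f$ is dense in $\operatorname{dom}f$ for every l.s.c. $f$, then $X$ is densely Kadec–Klee. If the same density holds for $\partial^\pi$, then $X$ is densely Kadec–Klee and strictly convex.*

**Proof.** Let $|\cdot|$ be an equivalent locally uniformly convex norm. For a closed set $C$, put $f:=\psi_C-|\cdot|^2$. We show that every $x\in\operatorname{dom}\partial^\pi_Gf$ is a local Kadec–Klee point of $C$.

Take $x^*\in\partial^\pi_Gf(x)$ and write $d(y):=|x|^2-|y|^2$. Since $f$ is continuous on $C$, there are $\sigma,r>0$ such that
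$$
\langle x^*;y-x\rangle\le d(y)+\sigma d(y)^2+\sigma D(y,x),\qquad\sigma|d(y)|\le\tfrac12,\qquad\forall y\in C\cap B[x,r].
$$
Let $y_k\in C\cap B[x,r]$ with $y_k\rightharpoonup x$ and $\|y_k\|\to\|x\|$. Then $D(y_k,x)\to0$. Any cluster value $\delta$ of $(d(y_k))$ satisfies $\delta(1+\sigma\delta)\ge0$ and $1+\sigma\delta\ge\frac12$. Also $\delta\le0$, by weak lower semicontinuity of $|\cdot|$. Thus $\delta=0$, so $|y_k|\to|x|$ and $y_k\to x$. This proves the first assertion.

Assume now density for $\partial^\pi$, which implies density for $\partial_G^\pi$. Suppose that the unit sphere contains a non-degenerate segment $C$. By smoothness, $J$ is constant on $C$, so $D=0$ on $C\times C$. There is a point $x\in\operatorname{dom}\partial^\pi f$ that is not an endpoint of $C$. Adding the subgradient inequalities at $x\pm h$, for small $h\ne0$ parallel to $C$, gives $|x+h|^2+|x-h|^2\le2|x|^2$. This contradicts the strict convexity of $|\cdot|$. $\square$

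The following examples show that Definition 4 is strictly weaker than the Kadec–Klee property, and that our three conditions are independent.

**Example 1.** Let $|\cdot|$ be the usual norm of $\ell^2$, let $(e_n)$ be its unit vector basis, and put $Ah:=(2^{-n}h_n)_n$.

(a) *A Fréchet smooth, strictly convex, densely Kadec–Klee space that is not Kadec–Klee.* For $z=(a,h)\in\mathbb R\times\ell^2$ with $|h|<1$, set
$$
\Psi(z):=a^2+\frac{|Ah|^2}{1-|h|^2},\qquad u:=\frac{Ah}{1-|h|^2}.
$$
For $|h'|<1$, we have $|Ah'|^2/(1-|h'|^2)\ge2\langle u;Ah'\rangle-|u|^2(1-|h'|^2)$, with equality at $h'=h$. Hence, for $z'=(a',h')$,
$$
\Psi(z')-\Psi(z)-\langle\Psi'(z);z'-z\rangle\ge(a'-a)^2+|u|^2|h'-h|^2.\tag{6}
$$
Since $u\neq0$ when $h\ne0$, the smooth function $\Psi$ is strictly convex. The set $\{\Psi\le1\}$ is a closed, bounded, symmetric, convex neighbourhood of $0$. It is therefore the unit ball of a strictly convex space $X_1$, which is Fréchet smooth by the implicit function theorem.

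By (6) and homogeneity, the Kadec–Klee implication holds at every point with $h\ne0$. A point of a closed set $C$ is either a limit of such points of $C$, or has a neighbourhood in which $C$ lies in the line $\mathbb R\times\{0\}$. So $X_1$ is densely Kadec–Klee. However, the unit vectors $\big((1-|Ae_n|^2/3)^{1/2},e_n/2\big)$ converge to the unit vector $(1,0)$ weakly and not in norm.

(b) *A Fréchet smooth, strictly convex space that is not densely Kadec–Klee.* Give $\mathbb R\times\ell^2$ the unit ball $\{a^2+|Ah|^2+(|h|-1)_+^2\le1\}$. Near $(1,0)$, the norm equals $(a^2+|Ah|^2)^{1/2}$. The sequences $(a,h+\delta e_n)$, with $\delta>0$ small, show that no point near $(1,0)$ is a local Kadec–Klee point of the whole space.

(c) A reflexive space is strictly convex and Kadec–Klee if and only if its dual is Fréchet smooth (see [11]). Hence $X_1^*$ is smooth, strictly convex and Kadec–Klee, but not Fréchet smooth. Finally, a smooth normed plane whose sphere contains a segment fails only strict convexity.

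## 3. On the Convexity of Lipschitz Envelopes

The result of this section takes the place of the fuzzy sum rule. It is related to the classical principle that differentiability of the conjugate forces convexity, which goes back to Asplund's work on Chebyshev sets [12] (see also [13]). Here only a ball of linear perturbations is controlled, and the conjugate need not be Fréchet differentiable.

**Theorem 1.** *Let $X$ be strictly convex and densely Kadec–Klee. Let $g$ be proper, l.s.c., bounded below and with bounded domain. Put $M(p):=\operatorname{argmin}(g-p)$ and $\Omega:=\{p\in X^*:\|p\|<\rho\}$, where $\rho>0$. Assume that, for some $\kappa>0$,*
$$
\langle p-q;y-z\rangle\ge\kappa\langle Jy-Jz;y-z\rangle,\qquad\forall p,q\in\Omega,\ y\in M(p),\ z\in M(q).\tag{7}
$$
*Then, for every $L\in(0,\rho)$, the function $g_L(x):=\inf_y\{g(y)+L\|y-x\|\}$ is convex.*

**Proof.** Let $G:=g^{**}$, a proper convex l.s.c. function with bounded domain. Put
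$$
P:=\{p\in\Omega:M(p)\ne\varnothing\},\qquad A:=\bigcup_{p\in\Omega}M(p),\qquad K:=\{w:\partial G(w)\cap\Omega\ne\varnothing\}.
$$
By Stegall's principle, $P$ is dense in $\Omega$. If $y\in M(p)$, then $g(y)+\langle p;\cdot-y\rangle$ is an affine minorant of $g$. So $G(y)=g(y)$ and $p\in\partial G(y)$. In particular, $A\subset K$.

**Claim 1.** *Let $p\in\partial G(w)\cap\Omega$, let $p_k\in P$ tend to $p$, and let $y_k\in M(p_k)$. Then $y_k\rightharpoonup w$ and $\|y_k\|\to\|w\|$.*

*Proof of Claim 1.* With $\ell:=\operatorname{diam}(\operatorname{dom}g)/\kappa$, relations (1) and (7) give
$$
D(y_j,y_k)\le\ell\|p_j-p_k\|.\tag{8}
$$
If $u,v$ are weak limits of subsequences of $(y_j)$, then $D(u,y_k)$ and $D(v,y_k)$ are at most $\ell\|p-p_k\|$. Thus
$$
\varphi(u)+\varphi(v)-2\varphi\Big(\frac{u+v}2\Big)\le D(u,y_k)+D(v,y_k)\to0,
$$
and $u=v$ by strict convexity. So $y_k\rightharpoonup u$. Interlacing two sequences shows that $u$ depends only on $p$. By (2),
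$$
D(y_j,u)\le D(y_j,y_k)-\langle Ju-Jy_k;y_j-u\rangle .
$$
Using (8), let $j\to\infty$ and then $k\to\infty$. We obtain $D(y_j,u)\to0$, and hence $\|y_j\|\to\|u\|$.

It remains to identify $u$. Given $e\in X^*$, choose the sequence $p_k\in P$ so that $k(p_k-p)\to e$. Monotonicity of $\partial G$ gives $\langle p_k-p;y_k-w\rangle\ge0$, so $\langle e;u-w\rangle\ge0$. As $e$ is arbitrary, $u=w$.

**Claim 2.** *$A$ is dense in $K$.*

*Proof of Claim 2.* It suffices to show that every local Kadec–Klee point $a$ of $\overline K$ lies in $\overline A$. Suppose not. Choose $\epsilon>0$ such that $\operatorname{dist}(a,A)>2\epsilon$ and $3\epsilon$ does not exceed the radius of $a$. By Lemma 1, there is $\gamma>0$ with
$$
D(z,a)\ge\gamma\quad\text{whenever } z\in K\text{ and }\epsilon\le\|z-a\|\le3\epsilon.\tag{9}
$$
Pick $w\in K$ with $\|w-a\|<\epsilon$ and $D(w,a)<\gamma$. Take $p,p_k,y_k$ as in Claim 1, so that $D(y_k,a)\to D(w,a)$. The point $w$ minimises $G-p$. Since $p_k\in\partial G(y_k)$,
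$$
(G-p)(y_k)\le(G-p)(w)+\langle p_k-p;y_k-w\rangle,
$$
so $(y_k)$ is a minimising sequence for $G-p$.

As $\|y_k-a\|>2\epsilon$, the segment $[w,y_k]$ contains a point $z_k$ with $\|z_k-a\|=2\epsilon$. By convexity, $(z_k)$ is also minimising for $G-p$, and $\limsup_k D(z_k,a)\le D(w,a)$. The Brøndsted–Rockafellar theorem provides $z_k'$ and $q_k\in\partial G(z_k')$ with $\|z_k'-z_k\|\to0$ and $q_k\to p$. For large $k$, we have $z_k'\in K$, $\epsilon\le\|z_k'-a\|\le3\epsilon$ and $D(z_k',a)<\gamma$. This contradicts (9) and proves the claim.

We now finish the proof. Let $w\in K$. By Claim 2, there are $p_k\in\Omega$ and $a_k\in M(p_k)$ with $a_k\to w$. From $G(w)\ge g(a_k)+\langle p_k;w-a_k\rangle$ and the lower semicontinuity of $g$, we get $G(w)\ge g(w)$. Hence $G=g$ on $K$.

For $x\in X$, the convex function $G+L\|\cdot-x\|$ attains its minimum at some $w$, by reflexivity. By the convex sum rule, $\partial G(w)$ contains an element of norm at most $L$, so $w\in K$. Therefore
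$$
g_L(x)\le g(w)+L\|w-x\|=\inf_y\{G(y)+L\|y-x\|\}\le g_L(x).
$$
Thus $g_L$ is the infimal convolution of two convex functions, and is convex. $\square$

## 4. V-Primal Lower Nice Functions

We first show that hypomonotonicity of $\partial^\pi f$ forces every Fréchet subgradient to be $V$-proximal. The idea is to work near a local Kadec–Klee point of the closure of the set where this fails.

**Theorem 2.** *Let $X$ be Fréchet smooth, strictly convex and densely Kadec–Klee, and let $f$ be l.s.c. If $\partial^\pi f$ satisfies $H(c,T)$ on an open set $U$, then $\partial^Ff(x)=\partial^\pi f(x)$ for all $x\in U$.*

**Proof.** Suppose that $E:=\{x\in U:\partial^Ff(x)\ne\partial^\pi f(x)\}$ is non-empty. Put $C:=\overline E$ and choose a local Kadec–Klee point $a$ of $C$ that lies in $U$.

*Step 1: localisation.* Take $R>0$ so small that $4R$ does not exceed the radius of $a$, the ball $B:=B[a,4R]$ lies in $U$, $f$ is bounded below on $B$, and $\|Jy-Ja\|\le c/8$ on $B$. Define
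$$
\Phi(y):=D(y,a)+\frac{c}{32R}\big(\|y-a\|-2R\big)_+^2 .
$$
This function is non-negative, convex and of class $C^1$, with $\Phi(a)=0$ and $\Phi'(a)=0$. Moreover,
$$
\|\Phi'(y)\|\le\frac c4,\qquad\langle\Phi'(y)-\Phi'(z);y-z\rangle\ge\langle Jy-Jz;y-z\rangle,\qquad\forall y,z\in B.\tag{10}
$$
By Lemma 1 and the definition of $\Phi$, there is $\beta>0$ such that
$$
y\in B,\ \Phi(y)<\beta\quad\Longrightarrow\quad\|y-a\|<3R,\ \text{ and either } y\notin C\text{ or }\|y-a\|<R.\tag{11}
$$
Let $\eta:=\min\{c/4,\beta/(32R)\}$. Choose $x\in E$ so close to $a$ that
$$
\|x-a\|<R,\qquad\Phi(x)<\beta/4,\qquad\|\Phi'(x)\|<\eta/8 .
$$
By (3), there is $x^*\in\partial^Ff(x)\setminus\partial^\pi f(x)$. Since $f$ has a Fréchet subgradient at $x$ and is bounded below on $B$, there is $m\ge\|x^*\|$ with
$$
f(y)\ge f(x)-m\|y-x\|,\qquad\forall y\in B.
$$
Fix $s\ge\max\{2T,8m/\eta\}$ and put $g:=f+s\Phi+\psi_B$.

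*Step 2: minimisers give $V$-proximal subgradients.* Let $\|p\|<\eta s$ and $y\in M(p)=\operatorname{argmin}(g-p)$. Comparison with $x$ gives
$$
s\Phi(y)\le s\Phi(x)+8R(m+\|p\|)\le\frac{s\beta}4+\frac98\cdot\frac{s\beta}4<s\beta .
$$
By (11), $y$ is interior to $B$, so $y^*:=p-s\Phi'(y)\in\partial^Ff(y)$. We claim that
$$
p-s\Phi'(y)\in\partial^\pi f(y).\tag{12}
$$
If $y\notin C$, this follows from the definition of $E$. Otherwise $\|y-a\|<R$, so $\Phi=D(\cdot,a)$ near $y$. By (2), the minimality of $y$ then reads
$$
f(z)\ge f(y)+\langle y^*;z-y\rangle-sD(z,y)\quad\text{for } z\text{ near }y,
$$
and (12) holds again.

By (10), $\|y^*\|\le\eta s+cs/4\le cs/2$. So we may apply (5), with $t=s/2\ge T$, to any two subgradients of the form (12). Together with (10), this yields (7) with $\rho=\eta s$ and $\kappa=s/2$. By Theorem 1, $g_L$ is convex for $L:=\eta s/2$.

*Step 3: the point $x$ is a minimiser.* Put $p_0:=x^*+s\Phi'(x)\in\partial^Fg(x)$. The choice of $s$ and the convexity of $\Phi$ give
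$$
\|p_0\|\le\frac L2,\qquad g(y)\ge g(x)-\frac L2\|y-x\|,\quad\forall y\in X.\tag{13}
$$
In particular, $g_L(x)=g(x)$. Given $\epsilon\in(0,L/2)$, choose $\delta>0$ such that
$$
g(y)\ge\omega_\epsilon(y):=g(x)+\langle p_0;y-x\rangle-\epsilon\|y-x\|,\qquad\forall y\in B[x,\delta].
$$
Let $\|z-x\|\le\delta/3$. If $\|y-x\|\le\delta$, then $g(y)+L\|y-z\|\ge\omega_\epsilon(z)$, because $\omega_\epsilon$ is $L$-Lipschitz. If $\|y-x\|>\delta$, then (13) gives
$$
g(y)+L\|y-z\|\ge g(x)+\frac L2\|y-x\|-L\|z-x\|\ge g(x)+\frac L2\|z-x\|\ge\omega_\epsilon(z).
$$
Hence $g_L\ge\omega_\epsilon$ near $x$, and so $p_0\in\partial^Fg_L(x)$. As $g_L$ is convex,
$$
g\ge g_L\ge g(x)+\langle p_0;\cdot-x\rangle\quad\text{on }X.
$$
Thus $x\in M(p_0)$, and (12) gives $x^*\in\partial^\pi f(x)$. This is a contradiction. $\square$

Next we pass from (5) to (4). As in [1,5], we apply hypomonotonicity at a minimiser of a perturbed function. A radial penalty allows us to keep $T$ and almost keep $c$.

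**Proposition 2.** *Let $X$ be Fréchet smooth. Let $f$ be l.s.c. and bounded below on $U:=B(\bar x,3\lambda)$, and let $\partial^Ff$ satisfy $H(c,T)$ on $U$. Assume that $\omega:=\operatorname{diam}J(U)<c$. Then (4) holds whenever*
$$
t\ge T,\qquad x,y\in B(\bar x,\lambda),\qquad x^*\in\partial^Ff(x),\qquad\|x^*\|\le(c-\omega)t.
$$

**Proof.** Fix such $t,x,y,x^*$ and put
$$
h:=f-f(x)-\langle x^*;\cdot-x\rangle+tD(\cdot,x).
$$
Suppose that $h(y)<0$. Let $B:=B[x,2\lambda]\subset U$ and $\rho:=\|y-x\|<2\lambda$. Choose $\epsilon,N>0$ with $h(y)+\epsilon\rho<0$ and $\inf_Bh+N(2\lambda-\rho)^2>0$. Set
$$
\theta(r):=\epsilon r+N(r-\rho)_+^2,\qquad k:=h+\theta(\|\cdot-x\|)+\psi_B .
$$
Then $k(y)<0$, $k(x)=0$, and $k>0$ on the boundary of $B$.

By Stegall's principle, there are arbitrarily small $e\in X^*$ for which $k-e$ has a minimiser $z$. For small $e$, we have $k(z)\le k(y)+4\lambda\|e\|<0$, so $0<\|z-x\|<2\lambda$. With $\mu:=\theta'(\|z-x\|)\ge\epsilon$, it follows that
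$$
z^*:=x^*-t(Jz-Jx)-\mu\frac{J(z-x)}{\|z-x\|}+e\in\partial^Ff(z).
$$
Both $x^*$ and $z^*$ have norm at most $ct'$, where $t':=t+(\mu+\|e\|)/c$. Inequality (5), applied with $t'$, gives
$$
(\mu-\|e\|)\|z-x\|\le(t'-t)\langle Jz-Jx;z-x\rangle\le\frac{(\mu+\|e\|)\,\omega}{c}\|z-x\|.
$$
Thus $\epsilon(c-\omega)\le(c+\omega)\|e\|$, which is false for small $e$. $\square$

**Remark 1.** Since $\omega\to0$ as $\lambda\to0$, we obtain (4) near $\bar x$ with the same $T$ and any $c'<c$. The pair $(c,T)$ itself cannot be kept in general. On $X=\mathbb R$, the derivative of $f(x)=-e^x$ satisfies $H(1,1)$, but (4) fails for $x=0$, $x^*=-1$, $t=1$ and every $y>0$.

We turn to the necessary conditions.

**Proposition 3.** *Let $\partial$ be $\partial^\pi$ or $\partial^\pi_G$. Assume that every l.s.c. function $f$ is $V$-p.l.n. at each $\bar x\in\operatorname{dom}f$ at which $\partial f$ has $J$-hypomonotone truncations. Then $X$ is Fréchet smooth, and $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$ for every l.s.c. $f$.*

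**Proof.** *Fréchet smoothness.* Suppose that $\varphi$ is not Fréchet differentiable at $\bar x$. Then there are $\epsilon>0$, unit vectors $u_n$ and $r_n\in(0,1)$ with $r_n\to0$ and $D(\bar x+r_nu_n,\bar x)\ge\epsilon r_n$. The functions
$$
a_n(r):=\frac{D(\bar x+ru_n,\bar x)}r,\qquad0<r\le1,
$$
are differentiable, non-negative, non-decreasing and bounded by $m:=2\|\bar x\|+1$. By (1),
$$
ra_n'(r)=\frac{D(\bar x,\bar x+ru_n)}r .
$$
Apply the mean value theorem, in the variable $\log r$, on $[r_n,\sqrt{r_n}]$. We find $\rho_n$ in this interval such that $x_n:=\bar x+\rho_nu_n$ satisfies
$$
D(x_n,\bar x)\ge\epsilon\rho_n,\qquad\frac{D(\bar x,x_n)}{\rho_n}\le\frac{2m}{|\log r_n|}\to0.\tag{14}
$$
We have $x_n\to\bar x$ and $Jx_n\rightharpoonup J\bar x$. So, for fixed $n$,
$$
\lim_{j\to\infty}\langle Jx_n-Jx_j;x_n-x_j\rangle=\langle Jx_n-J\bar x;x_n-\bar x\rangle\ge\epsilon\|x_n-\bar x\|.
$$
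After passing to a subsequence, the closed set $S:=\{\bar x\}\cup\{x_n:n\in\mathbb N\}$ therefore satisfies
$$
\langle Jx-Jy;x-y\rangle\ge\frac\epsilon2\|x-y\|,\qquad\forall x,y\in S.
$$
Consequently, (5) holds for any two points of $S$ and any two functionals of norm at most $\epsilon t/4$. By assumption, $\psi_S$ is $V$-p.l.n. at $\bar x$, say with constants $\lambda,c,T$.

Each $x_n$ is isolated in $S$, so $\partial_G^\pi\psi_S(x_n)=X^*$. Take $x=x_n$, $y=\bar x$, $t=T$ and $x^*=-cTJu_n$ in (4). This gives $c\rho_n\le D(\bar x,x_n)$ for all large $n$, contradicting (14).

*Density.* Suppose that $\partial f$ is empty on a neighbourhood of some $\bar x\in\operatorname{dom}f$. Then $\bar x$ is not isolated in $\operatorname{dom}f$, since otherwise $\partial^\pi f(\bar x)=X^*$. Define the l.s.c. function $g$ by $g(\bar x):=f(\bar x)-1$ and $g:=f$ elsewhere. Then $\partial^\pi g(\bar x)=X^*$, while $\partial g(x)=\varnothing$ for $x\ne\bar x$ near $\bar x$. So (5) holds trivially near $\bar x$, and $g$ is $V$-p.l.n. at $\bar x$.

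Let $y\in\operatorname{dom}f\setminus\{\bar x\}$ be near $\bar x$. In (4), take $x=\bar x$ and $x^*=ctJ(y-\bar x)/\|y-\bar x\|$, divide by $t$, and let $t\to\infty$. We obtain $c\|y-\bar x\|\le D(y,\bar x)$. As such points $y$ accumulate at $\bar x$, this contradicts the Fréchet smoothness just proved. $\square$

We can now state and prove the main result.

**Theorem 3.** *For a reflexive smooth Banach space $X$, the following assertions are equivalent:*

1. *For every l.s.c. $f$ and every $\bar x\in\operatorname{dom}f$, the function $f$ is $V$-p.l.n. at $\bar x$ if and only if $\partial^\pi f$ has $J$-hypomonotone truncations at $\bar x$.*
2. *$X$ is strictly convex, and the equivalence in assertion 1 holds with $\partial^\pi_Gf$ in place of $\partial^\pi f$.*
3. *$X$ is Fréchet smooth, and $\operatorname{dom}\partial^\pi f$ is dense in $\operatorname{dom}f$ for every l.s.c. $f$.*
4. *$X$ is Fréchet smooth, strictly convex and densely Kadec–Klee.*

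**Proof.** Proposition 3 gives $1\Rightarrow3$, and Proposition 1 gives $3\Rightarrow4$. The two propositions together give $2\Rightarrow4$.

Assume assertion 4. If $f$ is $V$-p.l.n. at $\bar x$, add two instances of (4) and use (1), as in [1, Proposition 3]. This shows that $\partial^\pi_Gf$, and hence also $\partial^\pi f$, has $J$-hypomonotone truncations at $\bar x$.

Conversely, suppose that one of these two subdifferentials satisfies $H(c,T)$ near $\bar x$. Then $\partial^\pi f$ does, and by Theorem 2 so does $\partial^Ff$. For small $\lambda$, the function $f$ is bounded below on $B(\bar x,3\lambda)$ and $\operatorname{diam}J(B(\bar x,3\lambda))<c$. Proposition 2 and (3) show that $f$ is $V$-p.l.n. at $\bar x$. This proves assertions 1 and 2. $\square$

**Corollary 1.** *Both characterisations, by $\partial^\pi$ and by $\partial_G^\pi$, hold in each of the following cases:*

1. *$X$ is reflexive, Fréchet smooth, strictly convex and Kadec–Klee. This includes every uniformly convex and uniformly smooth space, trustworthy or not.*
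2. *$X$ is reflexive, Fréchet smooth and $V$-proximal trustworthy.*

*Moreover, every reflexive space has an equivalent norm for which both characterisations hold.*

**Proof.** The first case is immediate from Theorem 3, and the last statement follows from the Troyanski–Asplund renorming.

In the second case, let $f$ be l.s.c. and $\bar x\in\operatorname{dom}f$. By Ekeland's principle, arbitrarily near $\bar x$ there is a point $u\in\operatorname{dom}f$ at which $f+N\|\cdot-u\|$ has a local minimum, for some $N>0$. The fuzzy sum rule then gives points of $\operatorname{dom}\partial^\pi f$ arbitrarily near $u$. So assertion 3 of Theorem 3 holds. $\square$

The assumptions of [1, Theorem 4] force $X$ to be superreflexive, whereas Corollary 1 places no isomorphic restriction beyond reflexivity. In the other direction, Propositions 1 and 3 show that both characterisations fail in the spaces of Example 1(b) and in $X_1^*$. These spaces are smooth, strictly convex and isomorphic to $\ell^2$.

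We finish with the counterparts of Theorems 5 and 6 of [1]. Let $\partial^{LF}f(x)$ be the set of weak limits of sequences $x_k^*\in\partial^Ff(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. Define $\partial^{L\pi}$, $\partial_G^{L\pi}$ and the cone $N^{LF}$ in the same way. Write $\partial^C$ and $N^C$ for the Clarke subdifferential and normal cone.

Following [1], a closed set $S$ is *generalised $V$-prox-regular* at $\bar z$ if there are $r,\epsilon>0$ with the following property: for all $z\in S\cap B[\bar z,\epsilon]$ and $z^*\in N^\pi(S;z)$ with $\|z^*\|\le\epsilon$, the point $z$ minimises $V(Jz+rz^*,\cdot)$ on $S\cap B[\bar z,\epsilon]$. Expanding $V$, this minimality means that
$$
r\langle z^*;z'-z\rangle\le D(z',z),\qquad\forall z'\in S\cap B[\bar z,\epsilon].\tag{15}
$$

We use two facts, valid in Asplund spaces and hence in reflexive spaces [14, Lemma 2.37 and Theorem 3.57].

* If $f$ is l.s.c. and $(x^*,0)\in N^F(\operatorname{epi}f;(x,f(x)))$, then there are $x_k\to x$ with $f(x_k)\to f(x)$, $\mu_k\downarrow0$ and $x_k^*\in\partial^Ff(x_k)$ such that $\|\mu_kx_k^*-x^*\|\to0$.
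* For a closed set, $N^C$ is the weak$^*$ closed convex hull of $N^{LF}$.

**Theorem 4.** *Let $X$ be reflexive, Fréchet smooth, strictly convex and densely Kadec–Klee, and let $f$ be $V$-p.l.n. at $\bar x$. Then, for all $x\in\operatorname{dom}f$ near $\bar x$,*
$$
\partial^\pi f(x)=\partial^\pi_Gf(x)=\partial^Ff(x)=\partial^{L\pi}f(x)=\partial_G^{L\pi}f(x)=\partial^{LF}f(x)=\partial^Cf(x).
$$
*Moreover, $\operatorname{epi}f$ is generalised $V$-prox-regular at $(\bar x,f(\bar x))$.*

**Proof.** By Theorem 2 and (3), the first three subdifferentials coincide near $\bar x$. So there are $c,T>0$ and a ball $W=B(\bar x,\lambda)$ on which they coincide and on which (4) holds for all Fréchet subgradients with $t\ge T$ and $\|x^*\|\le ct$. Weakly convergent sequences are bounded, so we may pass to the limit in (4) with a fixed $t$. This gives $\partial^{LF}f\subset\partial^\pi f$ on $W$. In view of (3), the first six sets are equal.

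Now let $(x,\alpha)\in\operatorname{epi}f$ with $x\in W$, and let $(x^*,-\mu)\in N^F(\operatorname{epi}f;(x,\alpha))$. Necessarily $\mu\ge0$. We claim that
$$
\langle x^*;y-x\rangle-\mu(\beta-\alpha)\le\max\{\mu T,\|x^*\|/c\}\,D(y,x)\tag{16}
$$
for all $(y,\beta)\in\operatorname{epi}f$ with $y\in W$.

If $\mu>0$, then $\alpha=f(x)$ and $x^*/\mu\in\partial^Ff(x)$. So (16) follows from (4) with $t=\max\{T,\|x^*\|/(c\mu)\}$.

If $\mu=0$, then $(x^*,0)$ is also a Fréchet normal at $(x,f(x))$, because the upward translation by $\alpha-f(x)$ maps $\operatorname{epi}f$ into itself. Take $x_k,\mu_k,x_k^*$ as in the first fact above. Apply the previous case to $(\mu_kx_k^*,-\mu_k)$ at $(x_k,f(x_k))$, and let $k\to\infty$. This proves (16).

Passing to weak limits in (16) shows that $N^{LF}\subset N^\pi\subset N^F$ at every point of $\operatorname{epi}f$ above $W$. The cone $N^F$ is convex and norm closed, hence weakly closed. So $N^C=N^F$ at these points, and $\partial^Cf=\partial^Ff$ on $W$.

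Finally, take $\epsilon\in(0,\lambda)$ and $r:=(\epsilon\max\{T,1/c\})^{-1}$. Since $D(y,x)\le D((y,\beta),(x,\alpha))$, inequality (16) gives (15) for $S=\operatorname{epi}f$ and $\bar z=(\bar x,f(\bar x))$. $\square$
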